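# The estimation effect in HSIC-based tests for independence between two high-dimensional vector autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert–Schmidt independence criterion (HSIC) can test the independence of two time series through the residuals of two separately fitted models. This paper asks how large the two systems can be before the fitting changes the null distribution. We consider stable vector autoregressions of fixed order, fitted by least squares, whose dimensions have a common order $d$ between $n^{\epsilon}$ and $n^{1-\epsilon}$. The innovations are Lipschitz functions of Gaussian vectors, and the kernels are smooth and radial with bandwidth of order $\sqrt d$. To leading order, the studentized statistic is a standard normal variable plus a shift $\beta d^3/n^2$, where $\beta$ is explicit and depends on neither the kernels nor the lag. Hence the permutation test is valid for $d=o(n^{2/3})$. Beyond this range, its size tends to one or to zero in explicit examples. For Gaussian innovations, the bootstrap that draws from the fitted Gaussian models and refits them is valid if and only if $d=o(n^{1/2})$. Finally, subtracting an average over all circular lags gives a test that is asymptotically equivalent to the one based on the true innovations, throughout the range of dimensions considered.

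*Keywords:* Estimation effect; high-dimensional time series; Hilbert–Schmidt independence criterion; parametric bootstrap; testing for independence.

## 1. Introduction

A common way to decide whether two time series are independent is to fit a model to each and to look for dependence between the two residual sequences. Haugh (1976) and Hong (1996) measured this dependence by cross-correlations, and El Himdi and Roy (1997) and Bouhaddioui and Roy (2006) treated vector series. Wang, Li and Zhu (2021), WLZ hereafter, used the HSIC of Gretton et al. (2005) instead; see Chu (2023) for a distance-based test. These works keep the dimensions fixed.

WLZ study in detail the effect of replacing innovations by residuals. They find that the terms involving only one of the two estimation errors are negligible. A term that is bilinear in the two errors remains in their limit law, and they calibrate their tests by a bootstrap that refits both models. In fixed dimension this term is in fact zero (Remark 3.1). A vector autoregression (VAR) of dimension $d$, however, has of order $d^2$ coefficients. How large must the two systems be before their estimation errors interact, and does refitting then help?

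To our knowledge, the high-dimensional literature does not answer this question. Székely and Rizzo (2013), Zhu et al. (2020) and Gao et al. (2021) study distance covariance or HSIC for observed i.i.d. vectors. Zhang (2026) treats high-dimensional time series, and avoids fitted models because of the difficulty of estimating them.

This paper answers the question for two stable VARs of fixed order, fitted by least squares. The dimensions have a common order $d$ with $n^\epsilon\le d\le n^{1-\epsilon}$, the innovations are Lipschitz functions of Gaussian vectors, and the kernels are smooth and radial with non-random bandwidths of order $\sqrt d$. No sparsity is assumed. There are three findings.

(i) Estimation shifts the studentized statistic by an explicit multiple of $d^3/n^2$. It can be ignored for $d=o(n^{2/3})$, and this range cannot be enlarged in general.

(ii) For Gaussian innovations, the Gaussian refitting bootstrap is valid if and only if $d=o(n^{1/2})$. It therefore breaks down earlier than the permutation test, which makes no allowance for estimation.

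(iii) A correction with no tuning parameter restores the null law of the innovation-based statistic for all $d$ in the range above.

Several ingredients have earlier sources. The linearization of radial kernels in high dimension is due to El Karoui (2010) and, for HSIC, to Zhu et al. (2020). Our calculation contains the leading part of the VAR bias formula of Nicholls and Pope (1988). Bickel and Freedman (1983) and El Karoui and Purdom (2018) showed that shrunken residuals can spoil the bootstrap in regressions with many parameters. The quantity subtracted in (iii) is the mean of a circular shift distribution, of the kind used by Chwialkowski and Gretton (2014) for observed series.

Section 2 defines the statistics, and Section 3 gives their asymptotic theory. Section 4 studies the bootstrap, Section 5 works out three examples, and Section 6 concludes. All proofs are in the Appendix.

In what follows, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. The $i$th row of a matrix $W$ is $W_i$. The letter $C$ denotes constants that do not depend on $n$. The standard normal distribution function is $\Phi$, and $z_\alpha$ is its upper $\alpha$-quantile for a fixed $\alpha\in(0,1)$.

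## 2. The HSIC-based test statistics

### 2.1. The residual HSIC

For $s=1,2$, let $Y_{st}\in\mathbb R^{d_s}$ satisfy
$$
Y_{st}=A_{s1}Y_{s,t-1}+\cdots+A_{sp_s}Y_{s,t-p_s}+\eta_{st},\qquad t=1,\dots,n. \tag{2.1}
$$
Put $X_{st}=(Y_{s,t-1}^T,\dots,Y_{s,t-p_s}^T)^T$. Then $X_{s,t+1}=\mathbf A_sX_{st}+J_s\eta_{st}$, where $\mathbf A_s$ is the companion matrix and $J_s=(I,0,\dots,0)^T$. The null hypothesis is
$$
H_0:\ (X_{11},\eta_{11},\dots,\eta_{1n})\text{ and }(X_{21},\eta_{21},\dots,\eta_{2n})\text{ are independent}.
$$

Let $\hat\eta_{st}$ be the residuals from the least squares regression of $Y_{st}$ on $X_{st}$. Define the $n\times n$ Gram matrices
$$
\hat K_s=\big(F_s(|\hat\eta_{si}-\hat\eta_{sj}|^2/d_s)\big)_{i,j}.
$$
For a lag $m\ge0$, put $N=n-m$. Let $\hat K_1^{(m)}$ be the principal block of $\hat K_1$ with indices $1,\dots,N$, and let $\hat K_2^{(m)}$ be that of $\hat K_2$ with indices $m+1,\dots,n$. The single and joint statistics of WLZ are
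$$
S_n(m)=N^{-2}\operatorname{tr}\big(\hat K_1^{(m)}H\hat K_2^{(m)}H\big),\qquad J_n(M)=\sum_{m=0}^MS_n(m),
$$
where $H=I_N-N^{-1}1_N1_N^T$. Negative lags are handled by exchanging the series.

The *permutation test* rejects when $S_n(m)$ exceeds the upper $\alpha$-quantile of its values over all reorderings of the second block of residuals. It treats the residuals as if they were the innovations.

### 2.2. Studentized and corrected statistics

Let $\mathcal W_N$ be the space of symmetric $N\times N$ matrices with zero diagonal and zero row sums. Write $\mathcal U$ for the orthogonal projection onto this space, whatever the value of $N$. This is the U-centring of Székely and Rizzo (2014). It annihilates diagonal matrices and matrices of the form $(u_i+u_j)_{i,j}$. The studentized statistic is
$$
T_n(m)=\frac{N\,\langle\mathcal U\hat K_1^{(m)},\mathcal U\hat K_2^{(m)}\rangle}{\sqrt2\,\|\mathcal U\hat K_1^{(m)}\|_F\|\mathcal U\hat K_2^{(m)}\|_F}.
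$$

For an $n\times n$ matrix $W$, let $(\mathcal SW)_{ij}=W_{i+1,j+1}$, with indices modulo $n$. The operator $\mathcal C=n^{-1}\sum_{k=0}^{n-1}\mathcal S^k$ replaces each wrapped diagonal by its mean. Our corrected statistic is
$$
\widetilde T_n(m)=\frac{N\big\{\langle\mathcal U\hat K_1^{(m)},\mathcal U\hat K_2^{(m)}\rangle-\langle\mathcal U\hat K_1,\mathcal C\,\mathcal U\hat K_2\rangle\big\}}{\sqrt2\,\|\mathcal U\hat K_1^{(m)}\|_F\|\mathcal U\hat K_2^{(m)}\|_F}.
$$
The subtracted term is the average of the U-centred inner product over all $n$ circular lags. Given the Gram matrices, it costs $O(n^2)$ operations.

## 3. Asymptotic theory

### 3.1. Technical conditions

The parameters of (2.1) may change with $n$. The functions $F_s$ and the constants below do not.

**Assumption 3.1.** The integers $p_1,p_2,M$ are fixed, $C^{-1}\le d_1/d_2\le C$, and $n^\epsilon\le d_s\le n^{1-\epsilon}$ for some $\epsilon>0$.

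**Assumption 3.2.** For some $\rho\in(0,1)$, $\|\mathbf A_s^k\|\le C\rho^k$ for all $k\ge0$. Moreover, $|X_{s1}|=O_p(\sqrt{d_s})$.

**Assumption 3.3.** The innovations are $\eta_{st}=\varphi_s(\zeta_{st})$, where $\{\zeta_{st}\}_t$ are i.i.d. standard Gaussian vectors of some finite dimension and $\varphi_s$ is $C$-Lipschitz. They have mean zero and covariance matrix $\Sigma_s\ge C^{-1}I$.

**Assumption 3.4.** $F_s$ is continuous on $[0,\infty)$ and three times continuously differentiable on $(0,\infty)$, where $F_s'<0$.

The condition on $X_{s1}$ holds for the stationary solution. Assumption 3.3 implies $\|\Sigma_s\|\le C^2$. It allows dependent coordinates and includes the strongly log-concave laws (Caffarelli, 2000). Assumption 3.4 covers the Gaussian, Laplace and inverse multi-quadratic kernels with bandwidth proportional to $\sqrt{d_s}$. The choice $F_s(z)=-\sqrt z$ gives distance covariance.

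We use the notation
$$
\bar d=\sqrt{d_1d_2},\qquad \sigma_s^2=\frac{\operatorname{tr}\Sigma_s}{d_s},\qquad v_s=\frac{\operatorname{tr}\Sigma_s^2}{d_s},\qquad g_s=-2F_s'(2\sigma_s^2).
$$

### 3.2. Some lemmas

In statements about one series we drop the subscript $s$. Let
$$
\Psi_k=\mathbf A^{k-1}J,\qquad \Gamma=\sum_{k\ge1}\Psi_k\Sigma\Psi_k^T,\qquad \lambda_k=d^{-1}\operatorname{tr}\mathbf A^k .
$$
The matrix $(\Psi_1,\dots,\Psi_p)$ is block triangular with bounded blocks and identity diagonal blocks. Hence the eigenvalues of $\Gamma$ are bounded away from zero and infinity. Define
$$
b(h)=-\sigma^2\lambda_h+\frac1d\sum_{k\ge1}\lambda_k\operatorname{tr}\big(\Sigma\Psi_k^T\Gamma^{-1}\Psi_h\Sigma\big),\qquad h\ge1. \tag{3.1}
$$
Then $|b(h)|\le C\rho^h$. This sequence describes the serial correlation that least squares creates in the residuals. The first lemma says when it vanishes.

**Lemma 3.1.** *Let $X_t=\sum_{k\ge1}\Psi_k\eta_{t-k}$ be the stationary regressor, and let $\xi_t=\sum_{k\ge1}\lambda_k\eta_{t-k}$. Write $\xi_t^\perp$ for the error of the best linear predictor of $\xi_t$ from $X_t$. Then*
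$$
b(h)=-d^{-1}E(\eta_{t-h}^T\xi_t^\perp),
$$
*and $b\equiv0$ if and only if $\xi_t^\perp=0$. For $p=1$, this happens exactly when $\mathbf A$ is nilpotent or a multiple of the identity.*

The second lemma describes the residual Gram matrix. Let $\Lambda$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\Lambda_{ij}=\eta_i^T\eta_j/\sqrt d$. Let $B^0$ have zero diagonal and off-diagonal entries $n^{-1}d^{3/2}b(|i-j|)$. Here and in the Appendix, differences of time indices are measured around the circle $\mathbb Z/n\mathbb Z$.

**Lemma 3.2.** *Under Assumptions 3.1–3.4,*
$$
g^{-1}\sqrt d\;\mathcal U\hat K=\mathcal U\Lambda+B+R+R',
$$
*where $B,R,R'\in\mathcal W_n$ depend only on this series and satisfy the following.*

*(i) $B$ is non-random and circulant, and $\|B-B^0\|_F^2=o(n+d^3/n)$.*

*(ii) $E\|R\|_F^2=o(n^2)$, and $E\langle W,R\rangle^2\le C\|W\|_F^2$ for every non-random $W\in\mathcal W_n$.*

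*(iii) $\|R'\|_F=o_p(\sqrt n)$.*

The third lemma concerns the variables
$$
Z_n(m)=\frac{\langle\Lambda_1,\mathcal S^m\Lambda_2\rangle}{n\sqrt{2v_1v_2}},
$$
which depend on the innovations alone.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.3 and $H_0$, $(Z_n(0),\dots,Z_n(M))\to_dN(0,I_{M+1})$.*

### 3.3. Asymptotics of test statistics

Define
$$
\beta_n=\sqrt{\frac{2}{v_1v_2}}\sum_{h\ge1}b_1(h)b_2(h),\qquad \Delta_n=\beta_n\frac{\bar d^{\,3}}{n^2}. \tag{3.2}
$$
The sequence $\beta_n$ is bounded. It depends on the innovation laws only through $\Sigma_1$ and $\Sigma_2$.

**Theorem 3.1.** *Under Assumptions 3.1–3.4 and $H_0$, for $0\le m\le M$,*
$$
T_n(m)=Z_n(m)+\Delta_n+o_p\big(1+\bar d^{\,3}/n^2\big).
$$
*The same statistic computed from the true innovations equals $Z_n(m)+o_p(1)$.*

Heuristically, the two fits leave mean residual inner products of about $(d_s^2/n)\,b_s(h)$ at lag $h$. HSIC reads the agreement between these two patterns as dependence, whichever lag $m$ is tested.

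**Corollary 3.1.** *Under the same conditions, the following holds both for the permutation test and for the test that rejects when $T_n(m)>z_\alpha$.*

*(i) If $\bar d=O(n^{2/3})$, the rejection probability is $1-\Phi(z_\alpha-\Delta_n)+o(1)$. In particular, it tends to $\alpha$ if $\bar d=o(n^{2/3})$.*

*(ii) If $\bar d/n^{2/3}\to\infty$, the rejection probability tends to one when $\liminf\beta_n>0$, and to zero when $\limsup\beta_n<0$.*

The corrected statistic has no such threshold.

**Theorem 3.2.** *Under Assumptions 3.1–3.4 and $H_0$,*
$$
\widetilde T_n(m)=Z_n(m)+o_p(1),\qquad 0\le m\le M.
$$
*Hence $\widetilde T_n(m)$ and $(M+1)^{-1/2}\sum_{m=0}^M\widetilde T_n(m)$ converge in distribution to $N(0,1)$.*

By Theorems 3.1 and 3.2, $\widetilde T_n(m)$ and the innovation-based statistic differ by $o_p(1)$ under $H_0$. The same is then true under any contiguous sequence of alternatives, so the two tests have the same asymptotic power there. The form of $Z_n(m)$ also shows that, in this regime, the statistic is driven by linear cross-dependence, as Zhu et al. (2020) found for i.i.d. data.

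**Remark 3.1.** In WLZ, the coefficient of the bilinear term is a V-statistic, which they denote by $S_{1n}^{(23)}(m)$. In fixed dimension it converges to the mean of its kernel over independent copies of the arguments. Under $H_0$ its three sums have the same limit, and their weights are $1$, $1$ and $-2$. The coefficient therefore tends to zero. This remark is not used in the proofs.

## 4. Bootstrap approximations

We now consider a Gaussian version of the refitting bootstrap.

*Step 1.* Fit (2.1) and compute $\hat\Sigma_s=n^{-1}\sum_t\hat\eta_{st}\hat\eta_{st}^T$.

*Step 2.* Draw independent innovations from $N(0,\hat\Sigma_s)$. Generate two series from the fitted coefficients and the observed initial values.

*Step 3.* Refit both models, and compute $S_n^*(m)$ and $J_n^*(M)$ from the new residuals with the same kernels.

*Step 4.* Reject when the observed statistic exceeds the upper $\alpha$-quantile of the conditional law of its bootstrap version.

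Put $\tau_s=F_s(0)-F_s(2\sigma_s^2)$ and
$$
\omega_n=\frac{g_1g_2\sqrt{2v_1v_2}}{\bar d},\qquad
\theta_n=\frac{p_1d_1\sigma_1^2g_1\tau_2+p_2d_2\sigma_2^2g_2\tau_1}{n\,\omega_n}.
$$
The quantity $\theta_n$ is positive and of exact order $\bar d^{\,2}/n$.

**Theorem 4.1.** *Suppose that Assumptions 3.1–3.4 and $H_0$ hold, and that the innovations are Gaussian. The bootstrap tests based on $S_n(m)$, $m\le M$, and on $J_n(M)$ reject with probabilities*
$$
1-\Phi(z_\alpha-\theta_n)+o(1)\qquad\text{and}\qquad 1-\Phi\big(z_\alpha-\sqrt{M+1}\,\theta_n\big)+o(1),
$$
*respectively. These tend to $\alpha$ if and only if $\bar d=o(n^{1/2})$, and they tend to one if $\bar d/n^{1/2}\to\infty$.*

The cause differs from that in Theorem 3.1. Least squares shrinks the residual variance by a factor of about $1-p_sd_s/n$, and the bootstrap applies this factor a second time. This moves the centre of $nS_n(m)$ by order $\bar d/n$, whereas its fluctuations have order $1/\bar d$.

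Theorem 4.1 concerns Steps 1–4 only. WLZ resample standardized empirical residuals, and we prove nothing about that scheme. Rescaling the draws or studentizing the statistic may also change the threshold.

## 5. Examples

Take $p_1=p_2=1$, $d_1=d_2=d$ even, $\Sigma_1=\Sigma_2=I$, and $0<a<1$.

**Example 5.1.** Let $\mathbf A_1=\mathbf A_2=\operatorname{diag}(a,0)\otimes I_{d/2}$, so that $\lambda_k=a^k/2$. On the persistent coordinates $\xi_t^\perp=0$. On the others, $\xi_t^\perp=\sum_{k\ge2}\lambda_k\eta_{t-k}$. Thus $b(1)=0$, $b(h)=-a^h/4$ for $h\ge2$, and
$$
\beta_n=\frac{\sqrt2\,a^4}{16(1-a^2)}>0.
$$
The size of the permutation test tends to one when $d/n^{2/3}\to\infty$. By Lemma 3.1, the same is true for $\mathbf A_1=\mathbf A_2=A_0\otimes I$, where $A_0$ is any fixed stable matrix that is neither nilpotent nor scalar.

**Example 5.2.** Let
$$
\mathbf A_1=\begin{pmatrix}a&0\\0&-a\end{pmatrix}\otimes I_{d/2},\qquad
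\mathbf A_2=\begin{pmatrix}0&a\\-a&0\end{pmatrix}\otimes I_{d/2}.
$$
For both series $\lambda_k=0$ at odd $k$, and (3.1) gives $b(h)=-\lambda_h/(1+a^2)$. At $k=2j$, $\lambda_k$ equals $a^{2j}$ for the first series and $(-a^2)^j$ for the second. Hence
$$
\beta_n=-\frac{\sqrt2\,a^4}{(1+a^4)(1+a^2)^2}<0,
$$
and the size tends to zero when $d/n^{2/3}\to\infty$.

**Example 5.3.** For Gaussian innovations and $F_s(z)=e^{-z/2}$, we get $\theta_n=\sqrt2\,(e-1)\,d^2/n$. Along $d^2/n\to1/2$, the nominal 5% bootstrap test based on $S_n(m)$ has limiting size about 33%. The permutation test and the corrected test have limiting size 5%.

## 6. Concluding remarks

Under our assumptions, the three ways of calibrating the residual HSIC have different ranges. The Gaussian refitting bootstrap reaches dimension $n^{1/2}$, the permutation test reaches $n^{2/3}$ in general, and the corrected test reaches $n^{1-\epsilon}$.

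Some cases remain open. When $\beta_n=0$, Theorem 3.1 shows only that the shift is of smaller order, and it does not locate the threshold of the permutation test. Dimensions proportional to $n$, dimensions of unequal order, heavy tails and penalized estimators are not covered.

## Appendix: Proofs

Until Lemma 3.3 we treat one series and put $c=d/n$. We write $Q\lesssim a$ if $(E|Q|^r)^{1/r}\le C_ra$ for every $r\ge2$. Such bounds can be multiplied, by Hölder's inequality. The maximum of polynomially many such variables is $O_p(n^\kappa a)$ for every $\kappa>0$.

We use three standard inequalities. The first two apply because $(\eta_1,\dots,\eta_n)$ is a Lipschitz image of a standard Gaussian vector.

- **(P)** If $f$ is a $C^1$ function of the innovations and $|\nabla f|\lesssim a$, then $f-Ef\lesssim a$ (Pisier, 1986).
- **(HW)** A quadratic form in the innovations with matrix $Q$ deviates from its mean by more than $x$ with probability at most $2\exp\{-C^{-1}\min(x^2/\|Q\|_F^2,\,x/\|Q\|)\}$ (Adamczak, 2015).
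- **(MZ)** If $Q_t$ are independent centred vectors with $|Q_t|\lesssim a$, then $|\sum_tw_tQ_t|\lesssim a|w|$ (the Marcinkiewicz–Zygmund inequality).

In particular, $|\eta_t|\lesssim\sqrt d$ and $\nu_t:=|\eta_t|^2/d-\sigma^2\lesssim d^{-1/2}$. It follows that $\max_t|\eta_t|=O_p(\sqrt d)$.

We first analyse a periodic version of the residuals. Read time modulo $n$, let $\ell=\lceil\log^2n\rceil$, and set
$$
x_t=\sum_{k=1}^{\ell}\Psi_k\eta_{t-k},\qquad U=\frac1n\sum_t\eta_tx_t^T,\qquad G=\frac1n\sum_tx_tx_t^T .
$$
Since $\rho^\ell$ is smaller than every power of $1/n$, we omit the errors that the truncation causes in second moments. We write $\Gamma$ for $Ex_tx_t^T$ and put $V=G-\Gamma$. With $\Psi_h=0$ for $h\le0$, we have $Ex_{t+h}\eta_t^T=\Psi_h\Sigma$ for $|h|\le n/2$. Also, $Ex_{t+h}x_t^T=\mathbf A^h\Gamma$ for $0\le h\le n/2$.

Choose a constant $\underline\lambda>0$ with $\Gamma\ge2\underline\lambda I$. Let $\chi$ be a smooth bounded function with bounded derivative that equals $1/x$ for $x\ge\underline\lambda$. As a function of symmetric matrices, $\chi$ is $C^1$ and Lipschitz in the Frobenius norm. Define
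$$
D=U\chi(G),\qquad e_t=\eta_t-Dx_t,\qquad D_1=U\Gamma^{-1},\qquad D_2=-U\Gamma^{-1}V\Gamma^{-1}.
$$
These matrices are unchanged when the innovation sequence is rotated in time.

**Lemma A.1.** *(i) For every $h$, the matrices $n^{-1}\sum_t\eta_{t+h}\eta_t^T$, $n^{-1}\sum_tx_{t+h}\eta_t^T$ and $n^{-1}\sum_tx_{t+h}x_t^T$ differ from their means by $\lesssim\sqrt c$ in operator norm.*

*(ii) $\|D\|+\|D_1\|\lesssim\sqrt c$, $\|D_2\|\lesssim c$, $\|D-D_1-D_2\|\lesssim c^{3/2}$, and $\|ED\|\le Cc$.*

*(iii) Let a dot denote differentiation in a direction with $\sum_t|\dot\eta_t|^2\le1$. Uniformly over such directions, $\|\dot D\|_F\lesssim n^{-1/2}$. Uniformly over those supported on two given times $i,j$, $\|\dot D\|_F\lesssim\sqrt d/n$. If $D_0$ is the value of $D$ with $\eta_i=\eta_j=0$, then $\|D-D_0\|_F\lesssim c$.*

*Proof.* (i) Evaluated at two unit vectors, each matrix gives a quadratic form in the innovations of rank at most $n$ and norm at most $C/n$. Apply (HW) and a union bound over a net of $e^{Cd}$ pairs of unit vectors.

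(ii) We have $\|\chi(G)-\Gamma^{-1}+\Gamma^{-1}V\Gamma^{-1}\|\le C\|V\|^2$. This follows from the Neumann series if $\|V\|\le\underline\lambda$, and it is trivial otherwise. Now use (i) and $EU=0$.

(iii) We have $\|\dot D\|_F\le C\|\dot U\|_F+C\|U\|\|\dot G\|_F$ and $\sum_t|\dot x_t|^2\le C$. The first bound follows from (i) and the inequality
$$
\Big\|\sum_ta_ta_t'^T\Big\|_F^2\le\Big(\sum_t|a_t|^2\Big)\Big\|\sum_ta_t'a_t'^T\Big\|.
$$
If the direction is supported on $i,j$, then $|\dot x_t|\le C(\rho^{|t-i|}+\rho^{|t-j|})$, and the triangle inequality gives $\|\dot U\|_F+\|\dot G\|_F\lesssim\sqrt d/n$. The same argument for a finite change of size $\lesssim\sqrt d$ gives the last bound. ∎

**Lemma A.2.** *Let $\gamma(h)=d^{-1}Ee_0^Te_h$. Then $\gamma(0)=\sigma^2+O(c)$, and there is a number $\gamma_\infty=O(c)$ such that*
$$
\sum_{h\ne0}\{\gamma(h)-\gamma_\infty-c\,b(|h|)\}^2=o(c^2),
$$
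*where the sum is over $\mathbb Z/n\mathbb Z$.*

*Proof.* Define
$$
\gamma^\dagger(h)=d^{-1}E\big\{\eta_0^T\eta_h-\eta_0^T(D_1+D_2)x_h-\eta_h^T(D_1+D_2)x_0+x_0^TD_1^TD_1x_h\big\}.
$$

*Step 1: replacing $\gamma$ by $\gamma^\dagger$.* Fix a Fourier frequency $\phi$, and let $\tilde\eta=n^{-1/2}\sum_t\eta_t\exp(\mathrm it\phi)$. Define $\tilde x$ in the same way. By (MZ), $|\tilde\eta|+|\tilde x|\lesssim\sqrt d$. By rotation invariance, the Fourier transform of $\gamma-\gamma^\dagger$ at $\phi$ is
$$
d^{-1}E\big\{-2\operatorname{Re}\tilde\eta^*(D-D_1-D_2)\tilde x+|D\tilde x|^2-|D_1\tilde x|^2\big\}=O(c^{3/2}).
$$
Parseval's identity gives $\sum_h\{\gamma(h)-\gamma^\dagger(h)\}^2=O(c^3)$.

*Step 2: large lags.* Let $|h|>3\ell$, and expand $U$ and $V$ as sums over time. Each resulting term is a product of centred factors. These are attached to the times $0$ and $h$ and to at most two further times $t,t'$. Factors whose times are more than $\ell$ apart are independent.

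The expectation therefore vanishes unless one of $t,t'$ is within $\ell$ of $0$ and the other is within $\ell$ of $h$. In that case the two pairs of factors are independent, and their laws do not depend on $h$. Hence $\gamma^\dagger(h)$ takes a single value $\gamma_\infty$ for all $|h|>3\ell$.

*Step 3: the value of $\gamma^\dagger$.* Each fourth moment below contains both $\eta_t$ and $x_t$, and $x_t$ does not involve $\eta_t$. The fourth cumulants thus vanish, and the Gaussian pairing formula applies. It gives
$$
\begin{aligned}
d^{-1}E\,\eta_0^TD_1x_h&=c\,\sigma^2\lambda_{|h|}+O(1/n),\\
E\,U^TU&=c\,\sigma^2\,\Gamma,\\
E\,U\Gamma^{-1}V&=\frac1n\sum_{k\ge1}\Sigma\Psi_k^T\big\{\operatorname{tr}(\mathbf A^k)I+(\mathbf A^k)^T\big\}=c\sum_{k\ge1}\lambda_k\Sigma\Psi_k^T+O(1/n).
\end{aligned}\tag{A.1}
$$
The last error is in operator norm. In the first line, the error is the pairing $(nd)^{-1}\sum_t\operatorname{tr}(\Sigma\Psi_t^T\Gamma^{-1}\Psi_{h-t}\Sigma)$.

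By rotation invariance, $E\eta_0^TD_2x_h=E\operatorname{tr}(D_2\,n^{-1}\sum_tx_{t+h}\eta_t^T)$. By Lemma A.1, the sample average can be replaced by its mean at a cost of $O(dc^{3/2})$. The term with $D_1^TD_1$ is treated in the same way. Thus
$$
\begin{aligned}
d^{-1}E\,\eta_0^TD_2x_h&=-\frac cd\sum_{k\ge1}\lambda_k\operatorname{tr}(\Sigma\Psi_k^T\Gamma^{-1}\Psi_h\Sigma)+O(c^{3/2}+1/n),\\
d^{-1}E\,x_0^TD_1^TD_1x_h&=c\,\sigma^2\lambda_{|h|}+O(c^{3/2}).
\end{aligned}
$$
Adding the terms gives $\gamma^\dagger(0)=\sigma^2+O(c)$ and, uniformly in $h\ne0$,
$$
\gamma^\dagger(h)=c\,b(|h|)+O(c^{3/2}+1/n).
$$
In particular, $\gamma_\infty=O(c^{3/2}+1/n)$. The lags $0<|h|\le3\ell$ contribute $O(\ell c^3+\ell/n^2)=o(c^2)$ to the sum of squares. Steps 1 and 2 account for the rest. ∎

Put $\tilde\gamma=\gamma-\gamma_\infty$ and $\mu=2\tilde\gamma(0)=2\sigma^2+O(c)$. For $i\ne j$, define
$$
z_{ij}=|e_i-e_j|^2/d,\qquad y_{ij}=|\eta_i-\eta_j|^2/d-2\sigma^2,\qquad \delta_{ij}=z_{ij}-\mu-y_{ij}.
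$$
Then $y_{ij}=\nu_i+\nu_j-2\Lambda_{ij}/\sqrt d\lesssim d^{-1/2}$ and $E\delta_{ij}=-2\tilde\gamma(j-i)$. Let $\varepsilon_h=n^{-1/2}+|\tilde\gamma(h)|$. By Lemma A.2, $\max_{h\neq0}|\tilde\gamma(h)|\le Cc$ and $\sum_{h\ne0}\varepsilon_h^2\le C$.

**Lemma A.3.** *We have $\delta_{ij}\lesssim\varepsilon_{j-i}$ and $\operatorname{var}\{E(\delta_{ij}\mid\eta_i,\eta_j)\}\le Cc^2/d$.*

*Proof.* Let $w=\eta_i-\eta_j$ and $x=x_i-x_j$. Up to an additive constant,
$$
\delta_{ij}=d^{-1}(-2w^TDx+|Dx|^2).
$$
By Lemma A.1, its gradient is $\lesssim d^{-1}(\sqrt{cd}+dn^{-1/2})=2n^{-1/2}$. The first claim follows from (P).

For directions supported on $i,j$, Lemma A.1(iii) gives, uniformly,
$$
\big|\dot\delta_{ij}+2d^{-1}(\dot w^TD_0x+w^TD_0\dot x)\big|\lesssim c/\sqrt d .
$$
Here $\dot w$ and $\dot x$ are non-random and bounded. The matrix $D_0$ is independent of $(\eta_i,\eta_j)$, and $\|ED_0\|\le Cc$. Therefore
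$$
E(D_0^Tw\mid\eta_i,\eta_j)=(ED_0)^Tw,\qquad
E(D_0x\mid\eta_i,\eta_j)=E(D_0x)+(ED_0)E(x\mid\eta_i,\eta_j).
$$
Rotation invariance gives $E(Dx)=0$, so $|E(D_0x)|\le Cc\sqrt d$. Both conditional means are thus $\lesssim c\sqrt d$. The gradient of $E(\delta_{ij}\mid\eta_i,\eta_j)$ is then $\lesssim c/\sqrt d$, and (P) gives the second claim. ∎

We now return to the actual residuals. Let $\hat z_{ij}=|\hat\eta_i-\hat\eta_j|^2/d$.

**Lemma A.4.** *We have $\hat z_{ij}-z_{ij}=u_i+u_j+q_{ij}$, where $\sum_iu_i^2=O_p(c)$ and $\sum_{i,j}q_{ij}^2=O_p(1)$. Moreover, $\max_{i\ne j}|\hat z_{ij}-z_{ij}|=o_p(1)$.*

*Proof.* Uniformly in $1\le t\le n$, $|X_t-x_t|\le(\rho^t+\rho^\ell)O_p(\sqrt d)$. Define $\hat U$ and $\hat G$ with $X_t$ in place of $x_t$, and let $\hat D=\hat U\hat G^{-1}$. Then $\hat\eta_t=\eta_t-\hat DX_t$. With probability tending to one $\hat G^{-1}=\chi(\hat G)$, so
$$
\|\hat U-U\|_F+\|\hat G-G\|_F+\|\hat D-D\|_F=O_p(c). \tag{A.2}
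$$
Put $f_t=\hat\eta_t-e_t$ and $f_t'=\hat\eta_t+e_t$. Then
$$
\sum_t|f_t|^2\le2n\|\hat G\|\|\hat D-D\|_F^2+2\|D\|^2\sum_t|X_t-x_t|^2=O_p(cd).
$$
Also, $\max_t|f_t'|=O_p(\sqrt d)$ and $\|\sum_tf_t'f_t'^T\|=O_p(n)$. The claims follow with $u_i=f_i^Tf_i'/d$ and $q_{ij}=-(f_i^Tf_j'+f_j^Tf_i')/d$. ∎

By Lemmas A.3 and A.4,
$$
\max_{i\ne j}|\hat z_{ij}-\mu|=o_p(1),\qquad \sum_{i\ne j}(\hat z_{ij}-\mu-y_{ij})^2=O_p(n). \tag{A.3}
$$
For the off-diagonal entries, we may therefore modify $F$ outside a compact subset of $(0,\infty)$ so that its first three derivatives are bounded on $\mathbb R$. Since $F'(\mu)=-g/2+O(c)$, Taylor's formula then gives
$$
\sum_{i\ne j}\{\hat K_{ij}-F(\mu)+gy_{ij}/2\}^2=o_p(n^2/d). \tag{A.4}
$$

**Proof of Lemma 3.1.** We have $\xi_t^\perp=\xi_t-\sum_k\lambda_k\Sigma\Psi_k^T\Gamma^{-1}X_t$, which gives the formula for $b$. Consequently,
$$
\sum_h\lambda_hb(h)=-d^{-1}E|\xi_t^\perp|^2 ,
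$$
and the first equivalence follows.

For $p=1$, $\xi_t^\perp=0$ means that $\lambda_kI=Q\mathbf A^{k-1}$ for some matrix $Q$ and all $k\ge1$. This forces $Q=\lambda_1I$. If $\lambda_1=0$, then all $\lambda_k$ vanish and $\mathbf A$ is nilpotent. Otherwise $\mathbf A=(\lambda_2/\lambda_1)I$. The converse is immediate. ∎

**Proof of Lemma 3.2.** Let $K_{ij}=F(z_{ij})$ for $i\ne j$, and $K_{ii}=0$. Define
$$
B=\frac{\sqrt d}{g}\,\mathcal U EK,\qquad
R=\frac{\sqrt d}{g}\,\mathcal U(K-EK)-\mathcal U\Lambda,\qquad
R'=\frac{\sqrt d}{g}\,\mathcal U(\hat K-K).
$$

(i) By rotation invariance, $B$ is circulant. With $h=j-i$, Taylor's formula gives
$$
EK_{ij}=EF(\mu+y_{ij})+E\{F'(\mu+y_{ij})\delta_{ij}\}+O(\varepsilon_h^2).
$$
The first term does not depend on $(i,j)$. The variable $F'(\mu+y_{ij})$ is a function of $(\eta_i,\eta_j)$ with standard deviation $O(d^{-1/2})$. By Lemma A.3, its covariance with $\delta_{ij}$ is $O(c/d)=O(1/n)$. Hence, uniformly in $h\ne0$,
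$$
EK_{ij}=\text{const}+\{g+o(1)\}\tilde\gamma(h)+O(1/n).
$$
Lemma A.2 now gives $\|B-\mathcal UB^0\|_F^2=O(d)+o(ndc^2)$. Off the diagonal, $B^0-\mathcal UB^0$ is a constant of size $O(c\sqrt d/n)$. This proves (i).

(ii) We have
$$
|K_{ij}-F(\mu)+gy_{ij}/2|\lesssim d^{-1}+cd^{-1/2}+\varepsilon_{j-i},
$$
and $\mathcal U$ maps $(-y_{ij}/2)$ to $\mathcal U\Lambda/\sqrt d$. Hence $E\|R+B\|_F^2=o(n^2)$. Since $ER=0$, it follows that $E\|R\|_F^2=o(n^2)$.

The entries $\Lambda_{ij}$, $i<j$, are uncorrelated with variance $v$. Thus, for symmetric $W$ with zero diagonal,
$$
E\langle W,\Lambda\rangle^2=2v\|W\|_F^2. \tag{A.5}
$$
It remains to bound the variance of $f=\sqrt d\,\langle W,K\rangle$ for $W\in\mathcal W_n$. Regarded as a function of $e_1,\dots,e_n$, it has gradient
$$
\nabla_{e_i}f=\frac4{\sqrt d}\sum_jW_{ij}F'(z_{ij})(e_i-e_j).
$$
Write
$$
F'(z_{ij})(e_i-e_j)=F'(\mu+y_{ij})(\eta_i-\eta_j)-F'(\mu)D(x_i-x_j)+r_{ij}.
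$$
By Lemmas A.1 and A.3, $|r_{ij}|\lesssim\sqrt d\,\varepsilon_{j-i}+\sqrt c\le2\sqrt d\,\varepsilon_{j-i}$. We sum the three terms against $W_{ij}$.

- Given $\eta_i$, the first terms are i.i.d. over $j\ne i$. They may be centred because $\sum_jW_{ij}=0$. By (MZ), their sum is $\lesssim\sqrt d\,|W_i|$.
- The second terms sum to $F'(\mu)D\sum_jW_{ij}x_j$, which is $\lesssim\sqrt{cd}\,|W_i|$.
- The third terms contribute $\lesssim\sqrt d\sum_j|W_{ij}|\varepsilon_{j-i}\le C\sqrt d\,|W_i|$.

Thus $|\nabla_{e_i}f|\lesssim|W_i|$, and so $|\nabla_ef|\lesssim\|W\|_F$. Next, $\dot e_t=\dot\eta_t-D\dot x_t-\dot Dx_t$. By Lemma A.1, the Jacobian of the map $\eta\mapsto e$ therefore has norm $\lesssim1$. Now (P) gives $\operatorname{var}f\le C\|W\|_F^2$.

(iii) Since $F'$ and $F''$ are bounded, Lemma A.4 gives
$$
\begin{aligned}
\big|\hat K_{ij}-K_{ij}&-\{F(\mu+u_i)+F(\mu+u_j)-2F(\mu)\}\big|\\
&\le C\big\{|q_{ij}|+|z_{ij}-\mu|(|u_i|+|u_j|)+|u_iu_j|\big\}.
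\end{aligned}
$$
The term in braces on the left is annihilated by $\mathcal U$. For every $\kappa>0$, we have $\max_i\sum_{j\neq i}(z_{ij}-\mu)^2=O_p(n^{1+\kappa}/d)$. Hence $\|R'\|_F^2=O_p(dn^\kappa)$, which is $o_p(n)$ for $\kappa<\epsilon$. ∎

**Proof of Lemma 3.3.** We first show that, for non-random symmetric $W$ with zero diagonal,
$$
\max_i|W_i|=o(\|W\|_F)\quad\Longrightarrow\quad\frac{\langle W,\Lambda\rangle}{\sqrt{2v}\,\|W\|_F}\to_dN(0,1). \tag{A.6}
$$
The sum is a degenerate quadratic form in which each index contributes a vanishing share of the variance. By de Jong (1987, Theorem 2.1), it suffices that its standardized fourth moment tend to 3.

Note that $\Lambda_{ij}\lesssim1$. In the fourth moment, only multigraphs with four edges and no vertex of degree one contribute. Pairs of disjoint double edges give $3+o(1)$. Quadruple edges, adjacent double edges and triangles with one doubled edge give $O(\max_i|W_i|^2/\|W\|_F^2)$. Four-cycles give $O(\operatorname{tr}\Sigma^4/d^2)=O(1/d)$. This proves (A.6).

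Now condition on the first series, and take $W=\sum_ma_m\mathcal S^{-m}\Lambda_1$ for a fixed unit vector $(a_m)$. Then $\max_i|W_i|^2=O_p(n^{1+\kappa})$. The variance bound for U-statistics gives $\|\Lambda_1\|_F^2=n^2v_1\{1+o_p(1)\}$.

For fixed $k\ne0$, a term in the expansion of $E\langle\Lambda_1,\mathcal S^k\Lambda_1\rangle^2$ vanishes unless each of its four summation indices is within $|k|$ of another. This expectation is therefore $O(n^2)$. Thus $\|W\|_F^2=n^2v_1\{1+o_p(1)\}$, and the lemma follows from (A.6) and the Cramér–Wold device. ∎

**Proof of Theorems 3.1 and 3.2.** Work in the space of symmetric $n\times n$ matrices with zero diagonal. Let $\mathcal Q$ be the orthogonal projection onto the copy of $\mathcal W_N$ in the first $N$ rows and columns. Then
$$
\mathcal U\hat K_1^{(m)}=\mathcal Q\,\mathcal U\hat K_1,\qquad \mathcal U\hat K_2^{(m)}=\mathcal Q\mathcal S^m\mathcal U\hat K_2 .
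$$
Take $\mathcal A=\mathcal Q\mathcal S^m$ for Theorem 3.1, and $\mathcal A=\mathcal Q\mathcal S^m-\mathcal C$ for Theorem 3.2. In both cases $\mathcal A$ maps $\mathcal W_n$ to itself and has norm at most 2.

Put $L_s=B_s+R_s'$. By Lemma 3.2, $\|R_s\|_F+\|L_s\|_F=o_p(n)$. Expand the inner product using that lemma. Apart from the two terms displayed below, every term pairs $\mathcal U\Lambda_s$ or $R_s$ with a matrix from the other series whose norm is $o_p(n)$. Conditioning on that series and using (A.5) or Lemma 3.2(ii), we obtain
$$
\frac{\bar d}{g_1g_2}\langle\mathcal U\hat K_1,\mathcal A\,\mathcal U\hat K_2\rangle
=\langle\mathcal U\Lambda_1,\mathcal A\,\mathcal U\Lambda_2\rangle+\langle L_1,\mathcal AL_2\rangle+o_p(n). \tag{A.7}
$$

The operator $\mathcal U\mathcal A\,\mathcal U-\mathcal S^m$ has bounded norm and rank $O(n)$. By (A.5) and independence, the first term on the right of (A.7) is
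$$
n\sqrt{2v_1v_2}\,Z_n(m)+O_p(\sqrt n).
$$
Similarly, $I-\mathcal Q$ has rank $O(n)$, so that
$$
g_s^{-1}\sqrt{d_s}\,\|\mathcal U\hat K_s^{(m)}\|_F=n\sqrt{v_s}\,\{1+o_p(1)\}. \tag{A.8}
$$

For the second term in (A.7), let $B\in\mathcal W_n$ be circulant. Deleting its last $m$ rows and columns removes at most $2m\|B\|_F^2/n$ from its squared norm. The squared row sums of the remaining block add up to at most $m^2\|B\|_F^2/n$. Hence
$$
\|B-\mathcal QB\|_F^2\le C\|B\|_F^2/n .
$$
For $B=B_s$, the right side is $o(n)$. Moreover, $\mathcal SB_s=\mathcal CB_s=B_s$.

If $\mathcal A=\mathcal Q\mathcal S^m-\mathcal C$, it follows that $\mathcal AB_2$ and $\mathcal A^*B_1$ have norm $o(\sqrt n)$, and that
$$
\langle B_1,\mathcal AB_2\rangle=-\langle B_1-\mathcal QB_1,\,B_2-\mathcal QB_2\rangle=o(n).
$$
With Lemma 3.2(iii), this gives $\langle L_1,\mathcal AL_2\rangle=o_p(n)$. Theorem 3.2 now follows from (A.7), (A.8) and Lemma 3.3.

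If $\mathcal A=\mathcal Q\mathcal S^m$, Lemma 3.2(i) and (iii) give
$$
\langle L_1,\mathcal AL_2\rangle=\langle B_1^0,B_2^0\rangle+o_p\Big(n+\frac{\bar d^{\,3}}n\Big)
=\frac{2\bar d^{\,3}}n\sum_{h\ge1}b_1(h)b_2(h)+o_p\Big(n+\frac{\bar d^{\,3}}n\Big).
$$
Dividing by $n\sqrt{2v_1v_2}$ proves the expansion in Theorem 3.1. For the true innovations, the same proof applies with $D=0$ and $B=R'=0$. ∎

**Proof of Corollary 3.1.** The claims for $T_n(m)$ follow from Theorem 3.1 and Lemma 3.3. For the permutation test, write the off-diagonal entries of $\hat K_s^{(m)}$ as
$$
F_s(0)-\hat\tau_s+a_{si}+a_{sj}+(\mathcal U\hat K_s^{(m)})_{ij},\qquad \sum_ia_{si}=0 .
$$
Then $H\hat K_s^{(m)}H=\mathcal U\hat K_s^{(m)}+\hat\tau_sH-2H\operatorname{diag}(a_s)H$, and the three terms are orthogonal. Therefore
$$
N^2S_n(m)=\langle\mathcal U\hat K_1^{(m)},\mathcal U\hat K_2^{(m)}\rangle+(N-1)\hat\tau_1\hat\tau_2+4(1-2/N)\,a_1^Ta_2 . \tag{A.9}
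$$
By (A.4) and (A.5), $a_s$ differs by $o_p(\sqrt{n/\bar d})$ in norm from $-g_s/2$ times the centred vector of the $\nu_{st}$ in the block. These two vectors are independent, have norm $O_p(\sqrt{n/\bar d})$, and have inner product $O_p(\sqrt n/\bar d)$. Thus $a_1^Ta_2=o_p(n/\bar d)$, and
$$
\frac{N^2S_n(m)-(N-1)\hat\tau_1\hat\tau_2}{n\,\omega_n}=Z_n(m)+\Delta_n+o_p(1+\bar d^{\,3}/n^2). \tag{A.10}
$$

Now apply a uniform permutation $\pi$ to the second block. The middle term of (A.9) is unchanged, and the last term is $O_p(\sqrt n/\bar d)$. For $W,W'\in\mathcal W_N$, the permutation variance formula of Mantel (1967) reads
$$
E_\pi\langle W,\pi W'\rangle^2=\frac{2\|W\|_F^2\|W'\|_F^2}{N(N-3)} . \tag{A.11}
$$
By (A.11) and Lemma 3.2, the permuted left side of (A.10) equals
$$
\frac{\langle\mathcal U\Lambda_1^{(m)},\pi\,\mathcal U\Lambda_2^{(m)}\rangle}{n\sqrt{2v_1v_2}}+o_p(1),
$$
where $\Lambda_s^{(m)}$ are the corresponding blocks.

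Take two independent permutations $\pi,\pi'$, and condition on them and on the first series. Apply (A.6) to linear combinations of $\pi^{-1}\mathcal U\Lambda_1^{(m)}$ and $\pi'^{-1}\mathcal U\Lambda_1^{(m)}$. These matrices have row norms $o_p(n)$, and their inner product is $O_p(n)$ by (A.11). The two permuted statistics thus converge to independent standard normal variables.

By Hoeffding (1952), the permutation distribution then converges in probability to $\Phi$, so its upper $\alpha$-quantile tends to $z_\alpha$. Comparison with (A.10) completes the proof. ∎

**Proof of Theorem 4.1.** We first expand $\hat\tau$ for one series. Let $\hat\sigma^2=\operatorname{tr}\hat\Sigma/d$. By (A.2) and Lemma A.1,
$$
\hat\sigma^2=\frac1{nd}\sum_t|\eta_t|^2-\frac1d\operatorname{tr}(U\Gamma^{-1}U^T)+O_p(c^{3/2}).
$$
The first term is $\sigma^2+O_p((nd)^{-1/2})$. The normalized trace has mean $pc\,\sigma^2$ by (A.1), and standard deviation $O(1/n)$ by (P). Hence
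$$
\hat\sigma^2=\sigma^2(1-pc)+o_p(c+1/d). \tag{A.12}
$$

The mean of the residuals in a block has squared norm $O_p(d/n)$. The average of $\hat z_{ij}$ over the distinct pairs in the block is therefore $2\hat\sigma^2+O_p(1/n)$. By (A.3), their empirical variance is $\operatorname{var}(y_{12})+o_p(1/d)$, and $\operatorname{var}(y_{12})=8v/d$ for Gaussian innovations. Expand $F$ around this average. By (A.3), the third-order remainder is $o_p(1/d)$, and so
$$
\hat\tau=F(0)-F(2\hat\sigma^2)-4F''(2\sigma^2)\,v/d+o_p(1/d). \tag{A.13}
$$

Next, $\|\hat{\mathbf A}-\mathbf A\|=\|\hat D\|=o_p(1)$ and $\|\hat\Sigma-\Sigma\|=o_p(1)$. Expanding the power gives $\|\hat{\mathbf A}^k\|\le C(\rho+C\|\hat D\|)^k$. The bootstrap model thus satisfies Assumptions 3.1–3.4, with larger constants, on events of probability arbitrarily close to one.

All the preceding results hold along every sequence of models that satisfies the assumptions. By a subsequence argument, they also hold conditionally on the data, in probability. In particular, (A.12) gives $\hat\sigma^{*2}=\hat\sigma^2(1-pc)+o_p(c+1/d)$. Applying (A.13) to both samples, we obtain
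$$
\hat\tau_s-\hat\tau_s^*=p_s\sigma_s^2g_s\,d_s/n+o_p(\bar d/n+1/\bar d).
$$
Since $\hat\tau_s=\tau_s+o_p(1)$, this yields
$$
(\hat\tau_1\hat\tau_2-\hat\tau_1^*\hat\tau_2^*)/\omega_n=\theta_n+o_p(1+\bar d^{\,2}/n).
$$

Finally, $\bar d^{\,3}/n^2=o(\bar d^{\,2}/n)$, and the bootstrap value of $\omega_n$ is $\omega_n\{1+o_p(1)\}$. Centre both statistics at the observed $\hat\tau_1\hat\tau_2$. Then (A.10) gives
$$
\begin{aligned}
\{N^2S_n(m)-(N-1)\hat\tau_1\hat\tau_2\}/(n\omega_n)&=Z_n(m)+o_p(1+\bar d^{\,2}/n),\\
\{N^2S_n^*(m)-(N-1)\hat\tau_1\hat\tau_2\}/(n\omega_n)&=Z_n^*(m)-\theta_n+o_p(1+\bar d^{\,2}/n).
\end{aligned}
$$
Lemma 3.3 applies to $Z_n$ and, conditionally, to $Z_n^*$. Passing to subsequences along which $\bar d^{\,2}/n$ is bounded or diverges gives the first formula. Summing over $m$, and using $N/n\to1$, gives the second. ∎
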